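# Network Utility Maximization from Feasibility Checks Alone: An Always-Feasible Algorithm and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy algorithm maximizes a separable concave utility over a polymatroid while learning about the network only through feasibility checks. We study how many checks are needed on a general network.

We first give a distributed algorithm for $n$ users who share a clock and have increasing, differentiable, strictly concave utilities. Its only feedback is an instantaneous loss signal, which a full link sends to one user chosen in proportion to rate. The rates start at zero, are always feasible, and converge almost surely to the exact optimum.

Call a feasible allocation $\varepsilon$-optimal if it is as good as the optimum with all capacities cut by a fraction $\varepsilon$. Suppose every utility has relative risk aversion at least $\alpha\ge0$. On any down-closed convex feasible set, the algorithm then finds such an allocation with probability $2/3$ using $\tilde O\big(n+n/(\varepsilon(\varepsilon+\alpha))\big)$ feasibility checks. The hidden factors are polylogarithmic in $n$, $1/\varepsilon$ and the spread of capacities. A variant handles all continuous monotone concave objectives, separable or not, with $\tilde O(n/\varepsilon^2)$ checks.

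Conversely, for large even $n$ and $1/n\le\varepsilon(\varepsilon+\alpha)\le2^{-14}$, every randomized algorithm needs $\tilde\Omega\big(n/(\varepsilon(\varepsilon+\alpha))\big)$ checks, already for $\alpha$-fair utilities and fixed routes.

## 1. Introduction and the main results

### 1.1 Background

A network carries the traffic of users $e\in[n]$ on fixed routes. With routing matrix $A$ and link capacities $c$, the feasible rates form the set $\mathcal A=\{x\ge0:Ax\le c\}$. More generally, we allow any compact convex $\mathcal A\subset\mathbb R_+^n$ with nonempty interior that is *down-closed*: $0\le y\le x\in\mathcal A$ implies $y\in\mathcal A$.

Write $\mathbf 1_e$ for a unit vector and $\mathbf 1$ for the all-ones vector. Choose the unit of rate and a number $\kappa\ge1$ so that
$$\mathcal A\subset[0,1]^n,\qquad \kappa^{-1}\mathbf 1_e\in\mathcal A\quad(e\in[n]).\tag{1}$$

Unless stated otherwise, the utility $w_e$ of user $e$ is increasing, strictly concave and differentiable on $(0,\infty)$. We set $w_e(0)=w_e(0+)$, which may be $-\infty$. The system problem is
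$$\max_{x\in\mathcal A}\ W(x):=\sum_e w_e(x_e),$$
and $x^\star$ denotes its solution.

Kelly [2] split this problem in two. Each user responds to a price, and the network maximizes $\sum_ep_e\ln x_e$ over $\mathcal A$ for the users' bids $p$. Kelly, Maulloo and Tan [3] turned this decomposition into a rate control dynamics.

### 1.2 Three issues and the motivation for this work

Akhil and Sundaresan [1] identified three issues with that dynamics. It can leave the feasible set, it solves only a relaxed problem, and it has spurious rest points where some rates vanish. Their algorithm overcomes all three. However, each of its iterations solves Kelly's network problem, either from knowledge of $(A,c)$ or through an inner control loop, and they leave its convergence rate open.

They also observe that Hochbaum's greedy algorithm [4] is free of the three issues. That algorithm asks the network only for *feasibility checks*, that is, answers to the question "is $x\in\mathcal A$?". It needs logarithmically many checks per user, but it works only on polymatroids. This suggests two questions.

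- Can the three issues be resolved on every network, without the network computing prices or solving any optimization problem?
- How many feasibility checks are needed once the polymatroid structure is gone?

### 1.3 Most relevant related works

Lee, Sidford and Vempala [5] optimize over a general convex body with $\tilde O(n^2)$ membership queries. Their bound is logarithmic in the accuracy and in the aspect ratio. Ours is nearly linear in $n$ and polynomial in $1/\varepsilon$, and we show that this polynomial is necessary.

Garg and Young [6] proved that an end-to-end protocol nearly maximizes weighted throughput when losses are spread fairly. Their objective is linear, and their signal comes from overloading links. Baccelli and Hong [7] modelled TCP by rates that grow until they reach the boundary of $\mathcal A$. For a single resource, Wirth et al. [8] showed that suitable back-off probabilities steer the average rates of such a model to the optimum.

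The fair packing algorithms of [9, 10, 11] give each user its column of $A$ and the slacks of its links. The safe pricing method of [12] keeps all iterates feasible, with the constraints known to a coordinator. In our setting the constraints are never disclosed.

### 1.4 Our main results

For $\varepsilon\in(0,1)$, call $x\in\mathcal A$ *$\varepsilon$-optimal* if
$$W(x)\ge W_\varepsilon:=\max_{y\in(1-\varepsilon)\mathcal A}W(y).$$
This criterion makes sense for utilities of any sign. When $W(0)\ge0$, it implies $W(x)\ge(1-\varepsilon)W(x^\star)$.

Let $\alpha_e\ge0$ be any number for which $z^{\alpha_e}w_e'(z)$ is nonincreasing on $(0,1]$. The value $0$ always qualifies. For twice differentiable $w_e$, it is a lower bound on the relative risk aversion $-zw_e''(z)/w_e'(z)$. The *$\alpha$-fair utility* $(z^{1-\alpha}-1)/(1-\alpha)$, read as $\ln z$ for $\alpha=1$, admits $\alpha_e=\alpha$.

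For $t,S>0$ and $\theta\ge0$, define the demand
$$X_e(t,S,\theta)=\arg\max_{0\le z\le2}\ \{t\,w_e(z)+\theta\ln z-Sz\},\tag{2}$$
where $0\ln0=0$. It is continuous and nondecreasing in $t$, and it equals $2$ for large $t$. The cap $2$ is inactive at feasible rates.

**Algorithm 1.** Fix $s_0\in(0,1]$.

1. *Initialization.* At time $0$, set $x_e=0$, $S_e=s_0$ and $\theta_e=0$ for all $e$.
2. *Growth.* At time $t>0$, user $e$ sends at rate $x_e(t)=X_e(t,S_e,\theta_e)$.
3. *Network update.* When some link is full, take one such link $l$. Signal a *loss* to one of its users, choosing $e$ with probability $x_e/c_l$.
4. *User update.* The signalled user backs off at once to $x_e^+=X_e(t,\,S_e+2/x_e,\,\theta_e+1)$ and sets
$$S_e\leftarrow S_e+\frac1{x_e},\qquad \theta_e\leftarrow\theta_e+1-\frac{x_e^+}{x_e}.$$
Return to step 2.

Let $t_1\le t_2\le\cdots$ be the loss times, with $t_0=0$. Let $\mathcal F_k$ be the history of the first $k$ losses.

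Step 3 may be replaced by any *$\gamma$-fair loss rule*, where $\gamma\in[0,1]$. Such a rule determines from $\mathcal F_k$ a time $t_{k+1}\ge t_k$ at which the rates $x$ are still feasible. It then draws a user $I$ with $x_I>0$ and
$$\mathbb E[\,y_I/x_I\mid\mathcal F_k]\le1+\gamma\qquad\text{for all }y\in\mathcal A.\tag{3}$$
Step 3 is $0$-fair, because there the left side is at most $(Ay)_l/c_l$.

**Theorem 1.** *Run Algorithm 1 with a $\gamma$-fair loss rule.*

*(a) The rates always lie in $\mathcal A$.*

*(b) Let $\varepsilon,\delta\in(0,1)$ and $b=\varepsilon\delta^2/27$. Suppose that $\gamma\le b$ and that the integer $N$ satisfies*
$$N\ge\frac{4ns_0}{b}+2\ln^2\!\Big(\frac{3\kappa N}{s_0}\Big)\sum_e\frac1{b\,(b+\alpha_e)}.\tag{4}$$
*Then, with probability at least $1-\delta$,*
$$\frac1{t_N}\int_0^{t_N}W(x(t))\,dt\ge W_\varepsilon.$$
*On this event the average rate vector over $[0,t_N]$ is $\varepsilon$-optimal.*

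*(c) If $\gamma=0$, then almost surely $t_k\to\infty$ and $x(t)\to x^\star$.*

In the next two theorems, $\kappa$ and the objective are known, and $\mathcal A$ is accessible only through feasibility checks. Only the checks are counted. Put $\ell=\ln(2n\kappa/\varepsilon)$.

**Theorem 2.** *Let $\mathcal A$ be any compact, convex, down-closed set satisfying (1).*

*(a) Algorithm 1 can be implemented so that it returns an $\varepsilon$-optimal point with probability at least $2/3$, using*
$$O\Big(\ell^3\Big(n+\sum_e\frac1{\varepsilon(\varepsilon+\alpha_e)}\Big)\Big)$$
*checks.*

*(b) Let $W:\mathbb R_+^n\to[-\infty,\infty)$ be any continuous, concave, nondecreasing function that is finite on $(0,\infty)^n$. An $\varepsilon$-optimal point can be found with probability at least $2/3$ using $O(n\ell^2/\varepsilon^2)$ checks.*

**Theorem 3.** *Let $n\ge2^{16}$ be even, let $\alpha\ge0$, and suppose $\varepsilon(\varepsilon+\alpha)\le2^{-14}$. Give all users the $\alpha$-fair utility. Suppose a randomized algorithm makes at most $Q$ checks and returns an $\varepsilon$-optimal point with probability at least $2/3$ on every fixed-route network satisfying (1) with $\kappa=2$. Then, for an absolute constant $c_0>0$,*
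$$Q\ge c_0\,\frac n{\ln n}\,\min\Big\{\frac1{\varepsilon(\varepsilon+\alpha)},\ \frac n{\ln n}\Big\}.$$

In the setting of Theorem 3, the number of checks per user is therefore $1/(\varepsilon(\varepsilon+\alpha))$ up to logarithmic factors, as long as this quantity is at most $n$. It is $\varepsilon^{-2}$ for throughput and $\varepsilon^{-1}$ for proportional fairness. It becomes polylogarithmic when $\alpha$ is of order $1/\varepsilon$.

### 1.5 How the three issues are resolved

Theorem 1(a) gives feasibility. Theorem 1(c) gives convergence of the rates themselves to the unrelaxed optimum. The faces of the orthant do not trap the algorithm, which starts at the origin.

A user needs only its own utility, the common clock, the unit of rate in (1), and its own losses. With $s_0=1$, the algorithm uses none of $n$, $\varepsilon$, $\kappa$ or the $\alpha_e$. A smaller $s_0$ is useful only when the $\alpha_e$ are large.

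### 1.6 Nontriviality of the contribution

1) *The network problem is run backwards.* For positive $x$ and $\gamma=0$, condition (3) says that $x$ solves Kelly's network problem with bids $p_e=\mathbb P(I=e)$. Computing $x$ from $p$ is a convex program. Sampling from some $p$ that supports a given boundary point takes one dropped packet, or, approximately, logarithmically many checks.

2) *Prices are estimated from losses.* The ratio $S_e/t$ serves as the price in Kelly's user problem. A slow user rarely sees a loss, so its estimate is very noisy. The logarithmic term in (2) stabilizes its response. Its weight $\theta_e$ is the user's accumulated relative back-off, and this choice adapts to every level of risk aversion.

3) *Sources of the tools.* Formula (2) is a form of regularized dual averaging [13]. Pairing importance weights with a logarithmic barrier comes from bandit learning [14], and tuning a regularizer by accumulated error comes from AdaHedge [15]. Randomized one-coordinate updates go back to [16]. Random perturbation of a membership query is used in [5]. Theorem 2(b) uses Polyak's switching scheme [17]. The lower bound adapts information arguments from distributed estimation [18].

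### 1.7 Organization

Section 2 proves Theorem 1. Section 3 proves Theorems 2 and 3. Section 4 concludes.

## 2. Proof of Convergence

We first bound the total back-off of one user. We then bound the lost utility, along every sample path, in terms of the counters $S_e$ and $\theta_e$. Finally, condition (3) controls these counters in expectation.

### 2.1 The effect of a loss

**Lemma 1.** *After step 4, we have $0<x_e^+<x_e$, and $x_e^+$ is the demand (2) for the updated counters. After user $e$ has received $N_e$ losses,*
$$\theta_e\le\sqrt{2N_e},\qquad \alpha_e\theta_e\le\ln(S_e/s_0).$$

*Proof.* Drop the index $e$. Just before a loss, $0<x\le1$, so
$$tw'(x)+\theta/x=S.\tag{5}$$
The objective defining $x^+$ therefore has derivative $-1/x$ at $x$. Its derivative tends to $+\infty$ at $0$. Hence $0<x^+<x$ and
$$tw'(x^+)+(\theta+1)/x^+=S+2/x.\tag{6}$$
Put $d=1-x^+/x$. Subtracting $1/x$ from (6) gives
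$$tw'(x^+)+(\theta+d)/x^+=S+1/x.$$
This is the optimality condition for the updated counters.

Since $w'(x^+)\ge w'(x)$, equations (5) and (6) give $(\theta+1)/x^+\le(\theta+2)/x$. Thus $d\le1/(\theta+2)$, and $\theta^2$ increases by $d(2\theta+d)\le2$. This proves the first bound.

For the second bound, follow the quantity $M=tw'(x)=S-\theta/x$. It equals $s_0$ just before the user's first loss. Between losses it does not decrease, since $x$ does not decrease. At a loss it is multiplied by
$$w'(x^+)/w'(x)\ge(x/x^+)^\alpha\ge\exp(\alpha d).$$
From the first loss on, we therefore have $s_0\exp(\alpha\theta)\le M\le S$. Before that loss the bound is trivial. ∎

### 2.2 A pathwise inequality

Fix an integer $N\ge1$, and set
$$\eta=\frac{s_0}{\kappa N},\qquad L=\ln\frac{3\kappa N}{s_0}\ge1+\ln\frac1\eta.$$
Let $S^{(k)}$ and $\theta^{(k)}$ be the counters after $k$ losses in total. For $y\in\mathcal A$, define
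$$Z_k(y)=\langle S^{(k)},y+\eta\mathbf 1\rangle-k+L\sum_e\theta_e^{(k)}.$$
We also use the midpoint gap
$$J(x,y)=W\Big(\frac{x+y}2\Big)-\frac{W(x)+W(y)}2\ge0.$$

**Lemma 2.** *Let $y\in\mathcal A$ with $W(y)$ finite, and let $t\in[t_k,t_{k+1}]$ with $t>0$. Let $x$ be the demands at time $t$ for the counters $S^{(k)},\theta^{(k)}$. Then*
$$\int_0^t\big(W(y)-W(x(s))\big)\,ds+2t\,J(x,y+\eta\mathbf 1)\le Z_k(y).$$

*Proof.* Let $H_e$ be the current objective in (2), and let $v_e=H_e(x_e)$ be its maximum.

Between losses, $v_e$ is a maximum of affine functions of time, with subgradient $w_e(x_e(t))$. Its increment is therefore the integral of $w_e(x_e(t))$. Also $v_e(0+)=0$, because initially $tw_e(z)-s_0z\le v_e\le tw_e(2)$ for every $z\in(0,2]$.

At a loss with relative back-off $d$, Lemma 1 shows that the new maximum is
$$H_e(x_e^+)+d\ln x_e^+-x_e^+/x_e\le v_e-1+d.$$
Here we used $x_e^+\le1$. Writing $H(z)=\sum_eH_e(z_e)$, we conclude that
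$$H(x)\le\int_0^tW(x(s))\,ds-k+\sum_e\theta_e^{(k)}.\tag{7}$$

Now put $y'=y+\eta\mathbf 1\in[\eta,2]^n$. The function $H-tW$ is concave and $x$ maximizes $H$. Hence
$$H(x)\ge H\Big(\frac{x+y'}2\Big)\ge\frac{H(x)+H(y')}2+tJ(x,y').$$
Since $W(y')\ge W(y)$, this yields
$$H(x)\ge tW(y)-\ln(1/\eta)\sum_e\theta_e^{(k)}-\langle S^{(k)},y'\rangle+2tJ(x,y').$$
Combining this with (7) proves the lemma. ∎

### 2.3 Convergence analysis

For $b>0$, define
$$R=4ns_0+(b+\gamma)N+2L^2\sum_e\frac1{b+\alpha_e}.$$

**Lemma 3.** *Let $y\in\lambda\mathcal A$ with $0<\lambda\le1$, and let $\tau\le N$ be a stopping time for $(\mathcal F_k)$. Then*
$$\mathbb E Z_\tau(y)\le R-(1-\lambda)\,\mathbb E\tau.$$

*Proof.* A loss increases $\langle S,y\rangle$ by $y_I/x_I$. By (3) and optional stopping,
$$\mathbb E\langle S^{(\tau)},y\rangle\le ns_0+\lambda\,\mathbb E\tau+\gamma N.$$

The counters are nondecreasing, so the remaining terms of $Z_\tau$ may be bounded at $N$. Applying (3) to $\kappa^{-1}\mathbf 1_e$ gives
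$$\mathbb ES_e^{(N)}\le s_0+2\kappa N\le3\kappa N.$$
Hence $\mathbb E\langle S^{(N)},\eta\mathbf 1\rangle\le3ns_0$.

If $\alpha_e>b$, Lemma 1 and Jensen's inequality give
$$L\,\mathbb E\theta_e^{(N)}\le\frac{L^2}{\alpha_e}\le\frac{2L^2}{b+\alpha_e}.$$
If $\alpha_e\le b$, Lemma 1 gives
$$L\theta_e^{(N)}\le L\sqrt{2N_e}\le bN_e+\frac{L^2}{2b}\le bN_e+\frac{L^2}{b+\alpha_e}.$$
Add these bounds, using $\sum_eN_e=N$. ∎

*Proof of Theorem 1.* (a) Between losses, the rates increase to a feasible point. At a loss, one rate decreases. Since $\mathcal A$ is down-closed, the rates are always feasible.

(b) Put $\Delta=W(x^\star)-W_\varepsilon>0$, and let $y\in(1-\varepsilon)\mathcal A$ attain $W_\varepsilon$.

For $T>0$, let $\tau$ count the indices $k\in[N]$ with $t_k\le T$. This is a stopping time, because $\mathcal F_k$ determines $t_{k+1}$. Lemma 2 at time $t_\tau\le T$ gives $Z_\tau(y)\ge-T\Delta$, and this also holds when $\tau=0$. Lemma 3 then gives $\varepsilon\,\mathbb E\tau\le R+T\Delta$. Consequently
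$$\mathbb P(t_N\le T)\le\frac{R+T\Delta}{\varepsilon N}.\tag{8}$$

By Lemma 2, $Z_k(x^\star)\ge0$ for all $k$. If $t_N>T$ and the average utility over $[0,t_N]$ is below $W_\varepsilon$, the same lemma gives $Z_N(x^\star)\ge T\Delta$. By Lemma 3 and Markov's inequality, this has probability at most $R/(T\Delta)$.

Condition (4) and $\gamma\le b$ give $R\le3bN=\varepsilon\delta^2N/9$. Choose $T=\varepsilon\delta N/(3\Delta)$. The failure probability is then at most
$$\delta^2/9+\delta/3+\delta/3\le\delta.$$
The claim about the average rates follows from convexity of $\mathcal A$ and concavity of $W$.

(c) Take $b=N^{-1/2}$. Then $R=O(\sqrt N\ln^2N)$, with constants depending on the instance. Inequality (8) holds for every $b>0$, and with $\varepsilon=1/2$ it gives
$$\mathbb P(t_N\le N^{3/4})=O(N^{-1/4}).$$
Next stop the nonnegative process $Z_k(x^\star)$ when it first exceeds $N^{2/3}$, or at $N$. Lemma 3 gives
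$$\mathbb P\Big(\max_{k\le N}Z_k(x^\star)>N^{2/3}\Big)\le RN^{-2/3}=O(N^{-1/6}\ln^2N).$$

Both bounds are summable over powers of two. By the Borel–Cantelli lemma, almost surely neither event occurs for any sufficiently large power of two $N$. In particular $t_k\to\infty$. For such $N$ and all $t\in[t_{N/2},t_N)$, Lemma 2 gives
$$2J\big(x(t),x^\star+\eta\mathbf 1\big)\le\frac{N^{2/3}}{(N/2)^{3/4}}.$$
The right side and $\eta$ both tend to zero.

Suppose $x(t)$ had a limit point $\hat x\ne x^\star$. Along a subsequence, the midpoint gap would tend to $J(\hat x,x^\star)$. This is positive by strict concavity, or infinite if $W(\hat x)=-\infty$. Either case is a contradiction. ∎

## 3. Algorithmic Complexity and Its Optimality

### 3.1 Generating a loss from feasibility checks

For $x\ge0$, let $g(x)=\min\{s\ge0:x\in s\mathcal A\}$. This function is convex, nondecreasing and positively homogeneous. By (1), it is $\kappa$-Lipschitz for the $\ell_1$ norm.

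The idea is to offer the users tiny increments in cyclic order, from a random starting point. The loss goes to the first user whose increment is refused.

**Lemma 4.** *Let $0<\rho\le1$, and let $x\in[0,2]^n$ satisfy $g(x)\ge\exp(-\rho)$. With $O(\log(2n\kappa/\rho))$ checks, one can draw a user $I$ such that $x_I>0$ and $\mathbb E[y_I/x_I]\le\exp(4\rho)$ for all $y\in\mathcal A$.*

*Proof.* Since $\mathcal A$ is down-closed, we may discard the users with zero rate and assume $x>0$. For $\xi\in\mathbb R^n$, put
$$z(\xi)=(x_e\exp\xi_e)_{e\in[n]},\qquad G(\xi)=\ln g(z(\xi)).$$
The function $G$ is nondecreasing and satisfies $G(\xi+s\mathbf 1)=G(\xi)+s$. In particular it is Lipschitz.

Let $h=\rho^2/n$. Draw $\xi^0$ uniformly from $[0,\rho]^n$, and draw $U$ independently and uniformly from $[0,h]$. For $j\in\mathbb Z$, let $\xi^j$ be obtained from $\xi^{j-1}$ by adding $h$ to coordinate $j$ modulo $n$. Then $G(\xi^j)$ is nondecreasing in $j$, and $G(\xi^{j+n})=G(\xi^j)+h$.

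Let $j^*$ be the least $j$ with $G(\xi^j)>U$, and let $I\in[n]$ be its residue modulo $n$. Testing whether $G(\xi^j)\le U$ is one feasibility check, of the point $\exp(-U)z(\xi^j)$. Since $-\rho\le G(\xi^0)\le\rho+\ln(2n\kappa)$, we have $|j^*|=O(n\ln(2n\kappa)/h)$. Bisection therefore finds $j^*$ with the stated number of checks.

We have $I=e$ exactly when $U\in[G(\xi^{e-1}),G(\xi^e))+h\mathbb Z$. Hence
$$\mathbb P(I=e)=\frac{\mathbb E[G(\xi^e)-G(\xi^{e-1})]}h=\frac1h\int_0^h\mathbb E\,\partial_eG(\xi^{e-1}+s\mathbf 1_e)\,ds.$$
The point $\xi^{e-1}+s\mathbf 1_e$ is uniform on a cube of side $\rho$ inside $[0,\rho+h]^n$. Let $\xi'$ be uniform on this larger cube. Because $\partial_eG\ge0$,
$$\mathbb P(I=e)\le(1+h/\rho)^n\,\mathbb E\,\partial_eG(\xi')\le\exp(\rho)\,\mathbb E\,\partial_eG(\xi').$$

Almost surely $g$ is differentiable at $z=z(\xi')$. Moreover $\xi'_e\le2\rho$ and $g(z)\ge\exp(-\rho)$. For $y\in\mathcal A$, it follows that
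$$\sum_e\frac{y_e}{x_e}\,\partial_eG(\xi')=\sum_e\frac{\exp(\xi'_e)\,y_e\,\partial_eg(z)}{g(z)}\le\exp(3\rho)\,\langle\nabla g(z),y\rangle.$$
Sublinearity gives $\langle\nabla g(z),y\rangle\le g(y)\le1$, which completes the proof. ∎

### 3.2 The upper bounds

*Proof of Theorem 2(a).* Take $s_0=\varepsilon$, $\delta=1/3$ and $b=\varepsilon/243$. Define $\rho$ by $\exp(4\rho)=1+b$.

With the counters fixed, the demands follow a continuous nondecreasing curve from a feasible point to the infeasible point $2\cdot\mathbf 1$. Bisect this curve in the parameter $\|x\|_1$. After $O(\ell)$ checks, we have a feasible point $x$ and an infeasible point on the curve at $\ell_1$ distance at most $\rho/(2\kappa)$. Hence $g(x)\ge1-\rho/2\ge\exp(-\rho)$.

Declare the next loss when the demands reach $x$, and choose the user by Lemma 4. This is a $b$-fair loss rule that uses $O(\ell)$ checks per loss. Condition (4) holds for some
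$$N=O\Big(\ell^2\Big(n+\sum_e\frac1{\varepsilon(\varepsilon+\alpha_e)}\Big)\Big),$$
since $\ln(3\kappa N/s_0)=O(\ell)$ for $N$ of this order. Apply Theorem 1(b). ∎

*Proof of Theorem 2(b).* Let $b=\varepsilon/8$ and $\rho=\varepsilon/16$. Keep a trial point $x$, initially $\mathbf 1$, and repeat the following step.

- If $x\notin\mathcal A$, draw $I$ by Lemma 4 and replace $x_I$ by $x_I/(1+b)$.
- If $x\in\mathcal A$, record it and take a supergradient $\nu\ge0$ of $W$ at $x$. If $\nu=0$, stop, since $x$ is optimal. Otherwise put $q_e=x_e\nu_e/\langle\nu,x\rangle$ and replace each $x_e$ by $x_e/(1-bq_e)$.

The trial point stays in $(0,2]^n$. The output is the best recorded point.

Let $y^0\in(1-\varepsilon)\mathcal A$ attain $W_\varepsilon$. Define
$$y=\Big(1+\frac\varepsilon4\Big)y^0+\frac{\varepsilon}{4n\kappa}\mathbf 1\in\Big(1-\frac\varepsilon2\Big)\mathcal A,\qquad \Phi(x)=\sum_e\Big(\frac{y_e}{x_e}-\ln\frac{y_e}{x_e}\Big).$$
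Then $\Phi\ge0$ and $\Phi(\mathbf 1)\le\Phi_0:=n(1+\ln(4n\kappa/\varepsilon))$.

At an infeasible point, Lemma 4 gives $\mathbb E[y_I/x_I]\le\exp(\varepsilon/4)(1-\varepsilon/2)\le1-2b$. The expected change of $\Phi$ is therefore at most
$$b(1-2b)-\ln(1+b)\le-b^2.$$

At a feasible point that is not $\varepsilon$-optimal, concavity gives $\langle\nu,y^0\rangle>\langle\nu,x\rangle$. Thus $\sum_eq_ey_e/x_e\ge1+2b$, and $\Phi$ changes by
$$-b\sum_eq_e\frac{y_e}{x_e}-\sum_e\ln(1-bq_e)\le-b(1+2b)+b+b^2=-b^2.$$

By optional stopping, the expected number of steps before an $\varepsilon$-optimal point is reached is at most $\Phi_0/b^2$. By Markov's inequality, $\lceil3\Phi_0/b^2\rceil+1$ steps suffice with probability at least $2/3$. Each step uses $O(\ell)$ checks. ∎

### 3.3 A family of hard networks

Assume the hypotheses of Theorem 3. Let $m$ be the largest odd integer not exceeding
$$\min\Big\{\frac{2^{-14}}{\varepsilon(\varepsilon+\alpha)},\ \frac n{64\ln n}\Big\}.\tag{9}$$
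This minimum is at least $1$, so $m$ is at least a third of it. Set
$$r=\frac n2,\qquad\mu=\frac1{4\sqrt m},\qquad a=\min\Big\{\frac14,\frac\mu{4\alpha}\Big\},$$
with $a=1/4$ when $\alpha=0$. Then $\alpha a\le\mu/4\le1/16$, and (9) gives $\varepsilon\le\mu a/8$.

Group the users into pairs $(i,+),(i,-)$ for $i\in[r]$. Draw $\sigma_1,\dots,\sigma_m$ independently and uniformly from $\{\pm1\}^r$. Shared link $l$ has capacity $r$ and carries user $(i,\sigma_{li})$ from each pair. Each user also has private links of capacity $1+2a$, which give it access and join its shared links into a path.

After halving all capacities, this network satisfies (1) with $\kappa=2$. Scaling does not affect $\varepsilon$-optimality for $\alpha$-fair utilities, so we keep the original units.

Put $\Sigma=\sum_l\sigma_l$. For a rate vector $x$, let $u_i=(x_{i,+}-x_{i,-})/2$. Let $\hat u=u/\|u\|_2$, or any fixed unit vector if $u=0$.

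**Lemma 5.** *With probability at least $63/64$, every $\varepsilon$-optimal $x$ satisfies $|\langle\Sigma,\hat u\rangle|\ge\sqrt{mr}/64$.*

*Proof.* Let $w$ be the $\alpha$-fair utility, so that $w(1)=0$, $w'(1)=1$ and $|w''(z)|=\alpha z^{-\alpha-1}$. From $a\le1/4$ and $\alpha a\le1/16$, we get
$$|w''|\le2\alpha\ \text{ on }[1-a,\infty),\qquad |w''|\ge\frac\alpha2\ \text{ and }\ w'\ge\frac12\ \text{ on }(0,1+2a].\tag{10}$$
The power mean $\mathcal M(x)=w^{-1}(W(x)/n)$ is positively homogeneous. A feasible $x$ is therefore $\varepsilon$-optimal exactly when $\mathcal M(x)\ge(1-\varepsilon)\max_{\mathcal A}\mathcal M$.

*Step 1: a good allocation exists.* Let $\zeta_i=\operatorname{sign}\Sigma_i$. Since $\mathbb E\Sigma_i^2=m$ and $\mathbb E\Sigma_i^4\le3m^2$, Hölder's inequality gives $\mathbb E|\Sigma_i|\ge\sqrt{m/3}$. By symmetry,
$$\mathbb E[\sigma_{li}\zeta_i]=\mathbb E|\Sigma_i|/m\ge2\mu.$$
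For fixed $l$, these signs are independent over $i$. Hoeffding's inequality gives
$$\mathbb P(\langle\sigma_l,\zeta\rangle<\mu r)\le\exp(-\mu^2r/2)=\exp(-n/(64m))\le1/n.$$
With probability at least $1-m/n\ge63/64$, we thus have $\langle\sigma_l,\zeta\rangle\ge\mu r$ for every $l$. Assume this event.

The point $y_{i,\pm}=1+\mu a\mp a\zeta_i$ is then feasible. By (10),
$$\frac{W(y)}n\ge w(1+\mu a)-\alpha a^2\ge w(1+\mu a)-\frac{\mu a}4\ge w\Big(1+\frac{\mu a}2\Big).$$
Since $\varepsilon\le\mu a/8$, every $\varepsilon$-optimal $x$ has $\mathcal M(x)\ge1+\mu a/4$.

*Step 2: every good allocation correlates with $\Sigma$.* Let $x$ be $\varepsilon$-optimal. Write its arithmetic mean as $1+\phi$, and put $v=\|u\|_2/\sqrt r$. The power mean is at most the arithmetic mean, so $\phi\ge\mu a/4$.

We claim that $\phi\ge\mu v/16$. If $a=1/4$, this holds because $v\le1$. Otherwise $a=\mu/(4\alpha)$. Taylor's formula and (10) give
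$$0\le\frac{W(x)}n\le\phi-\frac\alpha{4n}\sum_e(x_e-1)^2\le\phi-\frac{\alpha v^2}4.$$
Multiplying the two lower bounds on $\phi$ yields $\phi^2\ge\mu a\alpha v^2/16=\mu^2v^2/64$. This proves the claim.

The load on link $l$ is $r(1+\phi)+\langle\sigma_l,u\rangle$, and it is at most $r$. Summing over $l$ gives $-\langle\Sigma,u\rangle\ge mr\phi>0$. Hence $u\ne0$ and
$$|\langle\Sigma,\hat u\rangle|\ge\frac{mr\phi}{v\sqrt r}\ge\frac{\mu m\sqrt r}{16}=\frac{\sqrt{mr}}{64}.\qquad∎$$

### 3.4 What feasibility checks can reveal

A vector that correlates with $\Sigma$ can be described with $r$ bits. The next lemma shows that finding one requires of order $mr$ bits, because the checks report on the links separately.

**Lemma 6.** *If a deterministic algorithm makes at most $Q$ checks and outputs a unit vector $\hat u$, then*
$$\mathbb E\langle\Sigma,\hat u\rangle^2\le6Q\ln(m+1)+2m.$$

*Proof.* Strengthen each answer so that it names the first overloaded shared link, or says that there is none. The private constraints are fixed, so this determines the original answer. Let $\Pi$ be the transcript of strengthened answers. Its entropy is at most $Q\ln(m+1)$.

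Each answer is a conjunction of conditions on individual rows $\sigma_l$. The set of inputs that produce $\Pi$ is therefore a product $B_1\times\cdots\times B_m$. Given $\Pi$, the rows are independent and $\sigma_l$ is uniform on $B_l$.

Put $K_l=\ln(2^r/|B_l|)$. Then $\sum_lK_l$ is minus the logarithm of the probability of $\Pi$, so
$$\mathbb E\sum_lK_l\le Q\ln(m+1).\tag{11}$$
Let $\sigma$ be uniform on $\{\pm1\}^r$. For any function $f$, which may depend on $\Pi$, Jensen's inequality gives
$$\mathbb E[f(\sigma_l)\mid\Pi]\le K_l+\ln\mathbb E_\sigma\exp f(\sigma).\tag{12}$$

We use (12) twice. First let $z_l=\mathbb E[\sigma_l\mid\Pi]$ and take $f=\langle z_l,\cdot\rangle$. Since $\mathbb E_\sigma\exp\langle z,\sigma\rangle\le\exp(\|z\|_2^2/2)$, we obtain $\|z_l\|_2^2\le2K_l$.

Next take $f=\langle\hat u,\cdot\rangle^2/4$. With $Y$ an independent standard normal variable,
$$\mathbb E_\sigma\exp f(\sigma)=\mathbb E_Y\mathbb E_\sigma\exp\big(Y\langle\hat u,\sigma\rangle/\sqrt2\big)\le\mathbb E\exp(Y^2/4)=\sqrt2.$$
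Thus $\mathbb E[\langle\sigma_l,\hat u\rangle^2\mid\Pi]\le4K_l+2$.

Conditional independence now gives
$$\mathbb E[\langle\Sigma,\hat u\rangle^2\mid\Pi]\le\Big\|\sum_lz_l\Big\|_2^2+\sum_l(4K_l+2).$$
For $l\ne l'$, it also gives $\mathbb E\langle z_l,z_{l'}\rangle=\mathbb E\langle\sigma_l,\sigma_{l'}\rangle=0$. Therefore
$$\mathbb E\Big\|\sum_lz_l\Big\|_2^2=\sum_l\mathbb E\|z_l\|_2^2\le2\,\mathbb E\sum_lK_l.$$
The lemma follows from (11). ∎

*Proof of Theorem 3.* Fix the algorithm's random choices so that it succeeds with probability at least $2/3$ over the random network. By Lemma 5, its output satisfies $\langle\Sigma,\hat u\rangle^2\ge2^{-12}mr$ with probability at least $1/2$. Lemma 6 then gives
$$2^{-13}mr\le6Q\ln(m+1)+2m.$$
Since $r\ge2^{15}$ and $m+1\le n$, we obtain $Q\ge2^{-14}mr/(6\ln n)$. Substituting the choice of $m$ from (9) proves the theorem. ∎

## 4. Conclusion

The three issues raised in [1] can be resolved on any network with fixed routes, with the network doing nothing more than signalling one loss whenever a link fills. Run with feasibility checks, the same algorithm needs $1/(\varepsilon(\varepsilon+\alpha))$ checks per user, up to logarithmic factors, when $\varepsilon(\varepsilon+\alpha)\le1$. In the range of Theorem 3, no method based on such checks does substantially better while this quantity is at most $n$. The nearly linear dependence of the greedy algorithm on $n$ thus extends beyond polymatroids, but it cannot be combined there with a logarithmic dependence on the accuracy.

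The analysis assumes a fixed set of users, a common clock and instantaneous loss signals. The finite-time guarantee concerns time averages, and the lower bound does not apply to schemes that receive link prices. Maintaining feasibility under delayed feedback, and closing the logarithmic gaps, remain open.
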